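# TwinRIC: Order-Optimal Real-time Rounding with One Standby Processor under Oblivious Traffic

Claude

*Autonomous unpublished manuscript*

***Abstract*—A real-time controller for a shared O-RAN computing pool can learn a fractional assignment of virtualized base stations (vBSs) to processing units (PUs), and sample one PU per vBS before the traffic is known. With $I$ vBSs and $J$ PUs, this can overload the pool by order $\sqrt{IJ}$ transport blocks (TBs) in every slot, however long the controller learns. This paper shows that one standby PU removes the dependence on $I$. We reserve a second sampled PU for a fraction $\beta$ of the TBs, and choose between the two once the TB's processing times on all PUs are known. The processing times are bounded but otherwise arbitrary. They and the fractional assignments must be oblivious, i.e., independent of our random choices. The load error of each PU over any given time window is then $O(1/\beta)$ in expectation, with exponential tails. For $I\ge2J$, the minimax overload per slot is $\Theta(\min\{\sqrt{IJ},J/\beta\})$. A slower, polynomial-time rule gives dimension-free and horizon-free bounds for any resource vectors of bounded Euclidean norm. For utilities that decrease in a Lipschitz way with the loads, our rounding transfers fractional long-term fairness and budget guarantees to discrete decisions, with an order-optimal fairness loss in large pools. The results are analytical, and the constants are large.**

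## I. Introduction

Virtualized radio access networks reduce their cost by letting many vBSs share a pool of heterogeneous PUs. Every vBS produces a TB in each millisecond slot, and this TB must be decoded by a single PU before its deadline. The processing time depends on the PU and changes abruptly from slot to slot. The pool must therefore keep every PU below saturation, treat the vBSs fairly, and respect an energy budget.

FairRIC [1] addresses this problem with online learning. It maintains a fractional assignment, which we call the *plan*, and samples one PU per vBS a slot in advance. For nonlinear utilities, its fairness regret bound contains a *quantization error* proportional to $\sqrt{IJ}$ that does not decay with time. Behind such a term lies a real effect: sampled loads fluctuate around the planned ones, and the fluctuations saturate PUs. At the other extreme, a broker can place each TB anywhere after inspecting it [2]. This requires every PU to be ready for every vBS, and no decision can be communicated ahead of time.

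We ask *how much of the decision must be left to real time* for the discrete system to behave like the fractional one. For identical PUs sampled uniformly, the theory of balanced allocations says that two choices are enough [6]–[9]. A learned plan is outside that theory. It is non-uniform, it differs between vBSs, and it changes over time. Moreover, the processing times of a TB on different PUs are unrelated, so moving work between PUs does not conserve it.

This paper presents TwinRIC, a rounding algorithm showing that two choices are enough in this generality. It reserves a standby PU for a fraction $\beta$ of the TBs. Throughout, the traffic and the plans are oblivious, and the resource usage of a TB is bounded and revealed for all PUs before the final choice. We prove the following.

- **Bounded error (Theorem 1).** If each TB's usage vector has $\ell_1$ norm at most one, the error over any given window is dominated in convex order by independent Laplace variables of scale $O(1/\beta)$. This holds for any number of TBs and PUs. The work per TB is linear in $J$ and in the bit precision of the plan.
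- **Euclidean usage vectors (Theorem 2).** If only the $\ell_2$ norm is at most one, a polynomial-time rule keeps the $L^p$ norm of the error in every direction at $O(p\log^2p/\beta)$. The bound depends on neither the dimension nor the horizon.
- **Fairness and budgets (Theorem 3).** For load-dependent $L$-Lipschitz utilities, each vBS loses $O(L/\beta)$ utility per slot in expectation. Each linear budget is exceeded by $O(1/\beta)$ more than under the plan, in expectation, over the whole horizon.
- **Lower bounds (Theorem 4).** For $I\ge2J$, no reservation policy beats an overload of order $\min\{\sqrt{IJ},J/\beta\}$, whatever its computing power. With two candidates per vBS, exponential tails are also unavoidable.

In particular, with one candidate per vBS an overload of order $\sqrt{IJ}$ is inherent, and one binary decision per TB reduces it to order $J$. Our algorithm builds on the triplet walk of Aden-Ali [19] and on online thinning [21]. Sec. V details what we borrow.

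## II. System Model & Problem Statement

**Background.** In slot $t$, vBS $i$ has one TB, possibly empty, that takes time $s_{t,ij}\in[0,1]$ on PU $j$. We call the unit of time "one TB". Let $\mathcal X^c$ be the set of $\boldsymbol x\in[0,1]^{I\cdot J}$ with $\sum_jx_{ij}=1$ for all $i$, and let $\mathcal X^d$ be its binary points. The load of PU $j$ is $\ell_{t,j}(\boldsymbol x)=\sum_is_{t,ij}x_{ij}$. The *overload* of a decision $\boldsymbol x_t\in\mathcal X^d$ relative to a plan $\hat{\boldsymbol x}_t\in\mathcal X^c$ is

$$\sum_{j}\big[\ell_{t,j}(\boldsymbol x_t)-\ell_{t,j}(\hat{\boldsymbol x}_t)\big]_+ .$$

A *$\beta$-staged policy* acts in two phases. Before seeing the slot's traffic, it gives every vBS a nonempty set of candidate PUs. In expectation, at most $\beta I$ vBSs receive more than one candidate. After seeing the traffic, it assigns each TB to one of its candidates. FairRIC is $0$-staged.

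**Notation.** We write $[\cdot]_+=\max\{0,\cdot\}$ and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. The vector $\boldsymbol\Lambda$ has independent coordinates with density $e^{-|z|}/2$. The symbol $C_0$ denotes an absolute constant that may change between lines. Running times assume exact real arithmetic. The proofs are in the appendix.

We solve a more general problem. Number the TBs of all slots consecutively. TB $n$ has a probability vector $\hat{\boldsymbol x}_n$ over the PUs, whose entries are multiples of $2^{-K}$. It also has a *usage vector* $\boldsymbol c_{n,j}\in\mathbb R^m$ for each PU $j$, whose coordinates may represent load, energy or service. The whole sequence is fixed in advance and revealed online. Candidates are reserved knowing only $\hat{\boldsymbol x}_n$. Then all the $\boldsymbol c_{n,j}$ are revealed, and a candidate $Y_n$ is selected. The error over a *window* $\mathcal N$ of consecutive TBs is

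$$\boldsymbol w_{\mathcal N}=\sum_{n\in\mathcal N}\Big(\boldsymbol c_{n,Y_n}-\sum_j\hat x_{n,j}\boldsymbol c_{n,j}\Big).$$

The difficulty is that we do not control which candidates are drawn. Their randomness must be cancelled by slightly tilting the distribution of later selections. We build this tilt in three steps.

*1) Balancing Step:* A *$\delta$-balancer* is an online randomized procedure that receives vectors $\boldsymbol v_1,\boldsymbol v_2,\dots$. On receiving $\boldsymbol v_t$, it announces a bias $b_t\in[-\delta,\delta]$. A sign $\epsilon_t\in\{\pm1\}$ with conditional mean $b_t$ is drawn, and the procedure updates its state. Thus every sign is almost a fair coin, given the entire past.

Our first balancer runs the triplet walk of [19] with the density $\pi(\boldsymbol z)\propto e^{-\delta\|\boldsymbol z\|_1}$. It keeps three vectors $\boldsymbol z_1,\boldsymbol z_2,\boldsymbol z_3$, initially drawn from $\pi$. Given $\boldsymbol v$, it computes

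$$a_r^{\pm}=\frac13\min\Big\{1,\frac{\pi(\boldsymbol z_r\pm\boldsymbol v)}{\pi(\boldsymbol z_r)}\Big\},\qquad \tau=\frac12\Big(\sum_{r=1}^3(a_r^++a_r^-)-1\Big).$$

Consider a pattern $\boldsymbol\sigma\in\{-1,0,1\}^3$ with the following law. Each of the six non-constant vectors in $\{\pm1\}^3$ has probability $\tau/6$, and the signed unit vector $\pm\boldsymbol e_r$ has probability $a_r^\pm-\tau/2$. The balancer announces $b=\sum_r(a_r^+-a_r^-)$. Given the sign $\epsilon$, it draws $\boldsymbol\sigma$ conditioned on $\sum_r\sigma_r=\epsilon$, and adds $\sigma_r\boldsymbol v$ to $\boldsymbol z_r$.

**Lemma 1.** Let $\delta\in(0,1/4]$, and fix a sequence with $\|\boldsymbol v_t\|_1\le1$. The above procedure is a $\delta$-balancer. At every time, each $\delta\boldsymbol z_r$ is distributed as $\boldsymbol\Lambda$, and $\mathbb P(\epsilon_t=1)=1/2$.

This construction needs a bounded $\ell_1$ norm, since otherwise the ratios above can be far from one. For Euclidean vectors we use a different idea. A linear filter requests a bias, and the part of the request that exceeds its allowance is passed to a slower filter, and so on.

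**Lemma 2.** For $\delta\in(0,1/4]$ there is a polynomial-time $\delta$-balancer with the following property. For every fixed sequence with $\|\boldsymbol v_t\|_2\le1$, every $t$, every unit vector $\boldsymbol\theta$ and every $p\ge2$,

$$\Big\|\sum_{s\le t}\epsilon_s\boldsymbol\theta^\top\boldsymbol v_s\Big\|_{L^p}\le \frac{C_0\,p\ln^2p}{\delta}.$$

*2) Tournament Step:* We next reduce a choice among $J$ PUs to signs. Split $[0,1)$ into consecutive intervals of lengths $\hat x_{n,j}$, as in inverse transform sampling. Build a binary tree of dyadic intervals with root $[0,1)$. A node is a leaf, labeled $j$, if it lies inside the interval of PU $j$. Otherwise its children are its two halves. The tree has depth at most $K$, and at most $J-1$ internal nodes at each depth.

Every leaf is its own champion. Each internal node at depth $k-1$ holds a *level-$k$ match* between the champions of its children. If their labels are $j$ (left) and $j'$ (right), we give the vector $\boldsymbol v=(\boldsymbol c_{n,j}-\boldsymbol c_{n,j'})/2$ to the balancer of level $k$. The left champion wins if $\epsilon=1$, and the right one otherwise. Matches are played for $k=K,\dots,1$, from left to right, and $Y_n$ is the label of the root's champion.

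Each level has its own balancer, which persists across TBs and has parameter

$$\delta_k=\beta\,2^{-k/2}/6 .$$

At a level-$k$ match, the winner's usage vector satisfies $2^{1-k}\boldsymbol c_{\rm win}=2^{-k}(\boldsymbol c_{n,j}+\boldsymbol c_{n,j'})+2^{1-k}\epsilon\boldsymbol v$. Summing over the tree gives

$$\boldsymbol c_{n,Y_n}-\sum_j\hat x_{n,j}\boldsymbol c_{n,j}=\sum_{k=1}^K2^{1-k}\sum_{\text{level-}k\text{ matches}}\epsilon\boldsymbol v. \tag{1}$$

We call this process the *free tournament*. Deep levels carry little weight in (1), so they can afford a small bias. This makes both the total error and the total bias summable.

*3) Selection Step:* The free tournament may elect any PU, whereas we must elect a reserved one. For $U\in[0,1)$, the tournament *rigged for $U$* forces the sign of every match on the path to the leaf containing $U$, so that this leaf wins. Everything else runs as usual. We record

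$$\rho=\prod_{\text{matches on the path}}(1+\epsilon b),$$

where $b$ is the announced bias and $\epsilon$ is the forced sign.

**Algorithm 1** TwinRIC

```
Require: β ∈ (0,1]; an independent δ_k-balancer for each level k.
1: for n = 1, 2, ... do
2:    Draw U, U' uniformly from [0,1), and ζ ~ Bernoulli(β)
3:    Reserve the PU of U; if ζ = 1, also the PU of U'   ▷ Ahead of time
4:    Observe the usage vectors; save the balancer states
5:    Play the tournament rigged for U and record ρ
6:    if ζ = 1 then, with probability 1/2 − (ρ−1)/β:
7:       Restore the states; play the tournament rigged for U'
8:    Assign the TB to the winner Y_n
9: end for
```

**Lemma 3.** Line 6 uses a valid probability. The outputs and balancer states of Alg. 1 have the same joint law as those of the free tournament.

We can now state the main results.

**Theorem 1.** Fix any sequence of plans and usage vectors with $\|\boldsymbol c_{n,j}\|_1\le1$, and let $\kappa=174/\beta$. Alg. 1 with the balancers of Lemma 1 satisfies, for every window $\mathcal N$, TB $n$ and PU $j$:

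(i) $\mathbb P(Y_n=j)=\hat x_{n,j}$;

(ii) $\mathbb E[\phi(\boldsymbol w_{\mathcal N})]\le\mathbb E[\phi(\kappa\boldsymbol\Lambda)]$ for every convex $\phi:\mathbb R^m\to\mathbb R$;

(iii) $\mathbb E[\phi(\boldsymbol w_{\mathcal N})\mathbf 1\{Y_n=j\}]\le2\hat x_{n,j}\,\mathbb E[\phi(\kappa\boldsymbol\Lambda)]$ for every convex $\phi\ge0$.

**Theorem 2.** Fix any sequence of plans and usage vectors with $\|\boldsymbol c_{n,j}\|_2\le1$. Alg. 1 with the balancers of Lemma 2 satisfies

$$\|\boldsymbol\theta^\top\boldsymbol w_{\mathcal N}\|_{L^p}\le C_0\,p\ln^2p/\beta$$

for every window $\mathcal N$, unit vector $\boldsymbol\theta$ and $p\ge2$. Its time for TB $n$ is polynomial in $n,m,J,K$.

**Discussion.** First, Theorem 1(ii) gives, for every coordinate $k$ and every $h\ge0$,

$$\mathbb E[w_{\mathcal N,k}-h]_+\le\tfrac{\kappa}{2}e^{-h/\kappa},\qquad \mathbb E\|\boldsymbol w_{\mathcal N}\|_\infty\le\kappa(1+\ln m). \tag{2}$$

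With $\boldsymbol c_{n,j}=s_{n,j}\boldsymbol e_j$, the expected overload is at most $87J/\beta$, and the worst PU deviates from its plan by $O(\log J/\beta)$. The latter is the order known for the $(1+\beta)$-choice process with identical, uniformly sampled bins [9]. Heterogeneity and non-stationarity thus cost only a constant factor.

Second, the bounds are the same for one slot and for the entire horizon. They apply to each given window, not to the maximum over all windows.

Third, part (iii) is what fairness requires. The PU on which a particular TB lands has a small error, even if that TB is rarely sent there.

Finally, no bound depends on $K$, which may grow with $n$. A real-valued plan can be truncated to $\lceil\log_2(2Jn^2)\rceil$ bits for TB $n$. Over all time, this adds less than one to the norm of the error.

## III. Accounting for Fairness and Long-term Constraints

We now return to the objectives of [1]. We consider utilities of the form

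$$u_{t,i}(\boldsymbol x)=\sum_jx_{ij}\,\psi_{t,ij}(\boldsymbol\ell_t(\boldsymbol x)),$$

where $\psi_{t,ij}$ takes values in $[u_{\min},1]$ on the loads that occur, with $u_{\min}>0$. We assume that each $\psi=\psi_{t,ij}$ has weights $\gamma_k\ge0$ such that

$$\psi(\boldsymbol\ell)-\psi(\boldsymbol\ell')\le\sum_k\gamma_k[\ell'_k-\ell_k]_+,\qquad\sum_k\gamma_k\le L. \tag{3}$$

This covers the piecewise linear throughput model of [1], once it is bounded below by $u_{\min}$. It also covers proportional loss on a PU of capacity $C$, where $\psi=C/\max\{C,\ell_j\}$ and $L=1/C$. Concavity is not needed.

We allow the discrete system a *headroom* of $h\ge0$ TBs per PU. Its utility $\boldsymbol u_t^h$ is obtained by replacing $\boldsymbol\ell_t$ with $\boldsymbol\ell_t-h\boldsymbol 1$. The case $h=0$ is the usual one.

Let $F_\alpha(\boldsymbol u)=\sum_if_\alpha(u_i)$, where $f_\alpha(u)=(u^{1-\alpha}-1)/(1-\alpha)$ for $\alpha\ne1$ and $f_1=\log$. Let $\boldsymbol x^\star$ be the static fractional benchmark of [1]. There are $M$ budgets $\boldsymbol f_t(\boldsymbol x)=\boldsymbol W_t\boldsymbol x-\boldsymbol\nu_t$, and each column of $\boldsymbol W_t$ has $\ell_1$ norm at most one. The fairness regret and the constraint violation are

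$$\mathcal R_{T,\alpha}=F_\alpha\Big(\frac1T\sum_{t=1}^T\boldsymbol u_t(\boldsymbol x^\star)\Big)-F_\alpha\Big(\frac1T\sum_{t=1}^T\boldsymbol u^h_t(\boldsymbol x_t)\Big),\qquad\mathcal V_T=\Big\|\Big[\sum_{t=1}^T\boldsymbol f_t(\boldsymbol x_t)\Big]_+\Big\|_2 .$$

We write $\hat{\mathcal R}_{T,\alpha}$ and $\hat{\mathcal V}_T$ for the same quantities evaluated at the plans, without headroom.

Here the broker sees all TBs of a slot before selecting among the candidates. With $\hat{\boldsymbol\ell}_t=\boldsymbol\ell_t(\hat{\boldsymbol x}_t)$, it runs Alg. 1 with the balancers of Lemma 1 on the vectors

$$\boldsymbol c_{(t,i),j}=\tfrac13\Big(s_{t,ij}\boldsymbol e_j,\ \ \psi_{t,ij}(\hat{\boldsymbol\ell}_t)\,\boldsymbol e_i,\ \ \boldsymbol W_t\boldsymbol e_{ij}\Big)\in\mathbb R^{J+I+M}. \tag{4}$$

**Theorem 3.** Suppose that the traffic, utilities, budgets and $K$-bit plans do not depend on the random choices of Alg. 1. Let $\bar\kappa=522/\beta$. Then, for every slot $t$, vBS $i$, horizon $T$ and $\alpha\ge0$,

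$$\begin{aligned}
\mathbb E[u^h_{t,i}(\boldsymbol x_t)]&\ge u_{t,i}(\hat{\boldsymbol x}_t)-L\bar\kappa e^{-h/\bar\kappa},\\
\mathbb E[\mathcal R_{T,\alpha}]&\le\hat{\mathcal R}_{T,\alpha}+\frac{I\bar\kappa}{u_{\min}^{\alpha}}\Big(Le^{-h/\bar\kappa}+\frac1{2T}\Big),\\
\mathbb E[\mathcal V_T]&\le\hat{\mathcal V}_T+\bar\kappa\sqrt M .
\end{aligned}$$

**Discussion.** The theorem applies to any learner that updates its plan from the observed functions and its own fractional iterates, as the learner of [1] does. Any guarantee for those iterates transfers to the discrete decisions. In particular, we neither add to nor remove the restrictions on the utility sequence that vanishing fractional regret requires [3].

For $\beta=1$ and PUs of capacity $C$, every vBS loses a fraction $O(1/C)$ of its throughput relative to the plan. Independent sampling can lose order $1/\sqrt C$. A headroom of $O(\log(1/\varepsilon))$ TBs reduces the loss to $\varepsilon$, however many vBSs share the PU. Rounding also adds only a constant to the budget violation, where independent sampling can add order $\sqrt T$. If the columns of $\boldsymbol W_t$ have only Euclidean norm at most one, Theorem 2 with $p=2$ gives the same violation bound with another constant.

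**Practical considerations.** With Lemma 1, a TB requires at most $2JK$ matches. Each match touches only the nonzero coordinates of two usage vectors, and the memory is $O(Km)$ numbers. The estimates in (4) are of the kind that the implementation of [1] already computes in each slot. The rule of Theorem 2 is not suited to real-time operation.

If the traffic reacts to earlier slots, the balancers can be restarted in every slot. Theorem 1 then holds for windows within a slot, conditionally on the past, and so does the first bound of Theorem 3.

We have not optimized the constants. For $\beta=1$, our proved overload bound improves on that of independent sampling only when $I/J$ exceeds about $3\cdot10^4$. The results identify the scaling law and are not yet a dimensioning rule.

## IV. Performance Limits

We report no experiments. We instead compare Alg. 1 with all staged policies. These may correlate their reservations, learn from the past, and select with full knowledge of the slot and unlimited computation.

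**Theorem 4.** Let $J\ge2$, $I\ge2J$, $\beta\in[0,1]$ and $Q=\min\{\sqrt{I/J},1/\beta\}$. Consider the plan $\hat x_{ij}=1/J$. There is an absolute constant $c>0$ such that the following hold.

(a) For some distribution of processing times in $\{0,1\}$, every $\beta$-staged policy has expected overload at least $cJQ$.

(b) For some i.i.d. sequence of concave utilities satisfying (3) with $L=J/I$ and $u_{\min}=1/2$, the plan has zero regret. Yet every $\beta$-staged policy has $\mathbb E[\mathcal R_{T,\alpha}]\ge IL(cQ-h)$ for all $T$, $\alpha$ and $h$.

(c) Let $J=3$, and let $h\le I/36$ be a positive integer. For some distribution of processing times, every policy with at most two candidates per vBS exceeds the planned load of some PU by at least $h$ with probability at least $6^{-6h}$.

### A. The Value of Real-time Choice

Under independent sampling, the load of PU $j$ has variance at most $\sum_i\hat x_{ij}$. By Cauchy–Schwarz, the expected overload is at most $\sqrt{IJ}/2$. Together with (2) and Theorem 4(a), this determines the minimax expected overload of $\beta$-staged policies, over all plans and oblivious traffic, for $J\ge2$ and $I\ge2J$:

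$$\Theta\big(\min\{\sqrt{IJ},\,J/\beta\}\big).$$

Fewer than order $\sqrt{IJ}$ standby reservations do not improve the worst case. Beyond that point, the overload is inversely proportional to their number. At $\beta=1$, two candidates match, up to a constant factor, a policy that may use every PU.

### B. Fairness and Reliability

For fixed $\alpha$ and $I\ge J/\beta^2$, part (b) shows that the term of order $IL/\beta$ in Theorem 3 cannot be improved without headroom. With $\beta=0$, vanishing regret needs a headroom of order at least $\sqrt{I/J}$, even for i.i.d. traffic.

Part (c) shows that the error cannot have Gaussian tails, as it does when signs are chosen freely [18], [19]. The dependence on $p$ in Theorem 2 is therefore optimal up to the factor $\ln^2p$.

## V. Literature Review

**Fair allocation in shared pools.** Long-term $\alpha$-fair online learning was developed in [3], and approximate regret against unrestricted adversaries in [4]. FairRIC [1] adds budgets and discrete decisions, and takes its quantization bound from [5]. That bound covers arbitrary Lipschitz concave utilities with a single candidate. We use a second candidate and the load structure (3). The broker of [2] assigns TBs greedily after inspecting them.

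**Balanced allocations.** The power of two choices [6] persists under heavy load [7], with i.i.d. weights [8], and with a second choice for only a fraction of the balls [9]. Non-uniform sampling [10] and ball-dependent sets of bins [11] have been treated under balance conditions, with equal loads as the target. In graphical allocation [12], [13], the candidates are a random edge of a given graph, a model that we do not cover. Correcting a tree of sibling groups by small biases already appears in [12].

The closest model to ours is the two-stage reservation problem of [14]. It studies the expected makespan for stochastic job sizes, while we give additive guarantees relative to an arbitrary plan. When all machines are available and all sizes are known, an additive error of one job is classical [15]. To our knowledge, no error bound independent of the number of jobs was known for two sampled candidates with unrelated sizes and arbitrary, changing sampling distributions.

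**Online discrepancy and thinning.** Against an oblivious adversary, freely chosen signs can keep vector sums small [16]–[19]. Aden-Ali [19] couples three stationary Metropolis walks, and Altschuler and Tikhomirov [20] extend this to other densities. Lemma 1 is their construction with a Laplace density, chosen so that every sign has a small conditional bias. The free tournament is a form of bit-by-bit rounding [24] and dependent rounding [25].

Realizing a slightly tilted distribution with two samples is the idea of online thinning [21]. That work treats i.i.d. points, and its bounds grow polylogarithmically with their number. Metropolis rules are used for thinning in [22], [23].

In Lemma 2, each filter is the drift of the self-balancing walk [16]. Its energy inequality is the $H^\infty$ property of the LMS filter [26], and the cascade recalls nested saturation in control [27]. Our contribution is the horizon-free guarantee for Euclidean vectors under a bounded bias, and the reduction from two sampled candidates to such signs.

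## VI. Conclusion

We determined, up to constants, how the worst-case overload of a shared pool depends on the freedom left to real time. For bounded oblivious traffic, one standby PU per TB keeps the expected deviation of loads, service and energy from any oblivious plan bounded, regardless of the pool size and the horizon. For load-dependent Lipschitz utilities, fairness guarantees carry over with an order-optimal loss in large pools. It remains open to obtain practical constants, and to remove the factor $\ln^2p$ from Theorem 2.

## Appendix

### A. Proof of Lemma 1

*Proof.* Since $\|\boldsymbol v\|_1\le1$, we have $a_r^\pm\in[e^{-\delta}/3,1/3]\subset[1/4,1/3]$. Hence $\tau\in[1/4,1/2]$, and all pattern probabilities are nonnegative. They sum to $\tau+(2\tau+1)-3\tau=1$.

Every pattern has $\sum_r\sigma_r\in\{\pm1\}$. Three of the six non-constant patterns have $\sigma_r=1$, and three have $\sigma_r=-1$. Thus $\mathbb P(\sigma_r=\pm1)=a_r^\pm$, given the past. It follows that $\sum_r\sigma_r$ has mean $b$, so drawing $\epsilon$ first and then $\boldsymbol\sigma$ produces the stated law. Moreover, $|b|\le1-e^{-\delta}\le\delta$.

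The probabilities $a_r^\pm$ depend only on $\boldsymbol z_r$ and $\boldsymbol v$, and they satisfy detailed balance:

$$\pi(\boldsymbol z)\,a^+(\boldsymbol z)=\tfrac13\min\{\pi(\boldsymbol z),\pi(\boldsymbol z+\boldsymbol v)\}=\pi(\boldsymbol z+\boldsymbol v)\,a^-(\boldsymbol z+\boldsymbol v).$$

As $\boldsymbol v$ is fixed, each $\boldsymbol z_r$ keeps the law $\pi$. Integrating the identity gives $\mathbb E[a_r^+]=\mathbb E[a_r^-]$, and hence $\mathbb E[\epsilon]=0$. ∎

### B. Proof of Lemma 2

We use two standard facts about a Lipschitz, mean-zero function $H$ of a standard Gaussian vector [28]. If $H$ is $\lambda$-Lipschitz, then $\mathbb P(|H|\ge z)\le2e^{-z^2/(2\lambda^2)}$. Also, for $p\ge2$,

$$\|H\|_{L^p}\le C_0\sqrt p\,\big\|\,\|\nabla H\|_2\big\|_{L^p}. \tag{5}$$

*Proof.* We first cancel continuous noise with a bounded control, and then convert this control into signs.

*Step 1: the cascade.* Let $g_1,g_2,\dots$ be independent and uniform on $[-2,2]$. For $q\ge1$, put $\Delta_q=\delta/(2q^2)$ and $\eta_q=\Delta_q^2/4^q$. Let $\mathrm{clip}_q$ be the projection onto $[-\Delta_q,\Delta_q]$. Starting from $d^0_t=g_t$ and $\boldsymbol y_0^q=\boldsymbol 0$, define

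$$\xi_t^q=-\eta_q\boldsymbol v_t^\top\boldsymbol y_{t-1}^q,\qquad \boldsymbol y_t^q=\boldsymbol y_{t-1}^q+(d_t^{q-1}+\xi_t^q)\boldsymbol v_t,\qquad d_t^q=\mathrm{clip}_q(\xi_t^q)-\xi_t^q .$$

By induction, $\xi_t^q=d_t^q=0$ for $q\ge t$, so the sums over $q$ below are finite. The control

$$B_t(\boldsymbol g)=\sum_{q\ge1}\mathrm{clip}_q(\xi^q_t)$$

depends only on $g_1,\dots,g_{t-1}$ and $\boldsymbol v_1,\dots,\boldsymbol v_t$, and satisfies $|B_t|\le\delta$. Since $\sum_{q\ge1}(d_t^{q-1}+\xi_t^q)=g_t+B_t$, we have

$$\boldsymbol S_t:=\sum_{s\le t}(g_s+B_s)\boldsymbol v_s=\sum_{q\ge1}\boldsymbol y_t^q .$$

*Step 2: Lipschitz bounds.* Write $d=d_t^{q-1}$ and $\xi=\xi_t^q$. As $\eta_q\|\boldsymbol v_t\|_2^2\le1$,

$$\eta_q\|\boldsymbol y_t^q\|_2^2-\eta_q\|\boldsymbol y_{t-1}^q\|_2^2\le-2\xi(d+\xi)+(d+\xi)^2=d^2-\xi^2 .$$

Summing over time gives $\eta_q\|\boldsymbol y_t^q\|_2^2+\sum_{s\le t}(\xi_s^q)^2\le\sum_{s\le t}(d_s^{q-1})^2$, for any input sequence $\boldsymbol d^{q-1}$. The linear maps from $\boldsymbol d^{q-1}$ to the sequence $\boldsymbol\xi^q$, to the vector $\boldsymbol y_t^q$, and to a single $\xi_t^q$ therefore have norms at most $1$, $\eta_q^{-1/2}$ and $\eta_q^{1/2}$, respectively.

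Write $g_t=4\Phi(G_t)-2$, where the $G_t$ are independent standard Gaussians and $\Phi$ is their distribution function. This map is odd and 2-Lipschitz, and $\xi\mapsto\mathrm{clip}_q(\xi)-\xi$ is odd and 1-Lipschitz. By induction, the sequences $\boldsymbol\xi^q$ and $\boldsymbol d^q$ are odd, 2-Lipschitz functions of $\boldsymbol G$. Each $\xi_s^q$ thus has mean zero and is $2\sqrt{\eta_q}$-Lipschitz, which gives

$$\mathbb P(|\xi_s^q|\ge\Delta_q)\le2e^{-4^q/8}. \tag{6}$$

*Step 3: moments.* Let $H_q=\boldsymbol\theta^\top\boldsymbol y_t^{q+1}$ for $q\ge0$. Then $H_q=\sum_{s\le t}\omega_sd_s^q$ for deterministic weights with $\|\boldsymbol\omega\|_2\le\eta_{q+1}^{-1/2}$. The function $H_q$ is odd, so it has mean zero.

For $q=0$, we have $\|\nabla H_0\|_2\le2\eta_1^{-1/2}$. For $q\ge1$, the term $d_s^q$ vanishes near any point where $|\xi_s^q|<\Delta_q$. Hence, almost everywhere,

$$\|\nabla H_q\|_2^2\le4\sum_{s\le t}\omega_s^2\,\mathbf 1\{|\xi_s^q|\ge\Delta_q\}.$$

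Apply the triangle inequality in $L^{p/2}$, then (6) and (5). For all $q\ge0$ we obtain

$$\|H_q\|_{L^p}\le\frac{C_0\sqrt p}{\delta}\,(q+1)^2\,2^q\,e^{-4^q/(8p)} .$$

The factors $(q+1)^22^q$ with $4^q\le p$ sum to $O(\sqrt p\ln^2p)$. Beyond that range, the terms decay doubly exponentially and contribute the same order. Therefore

$$\|\boldsymbol\theta^\top\boldsymbol S_t\|_{L^p}\le C_0\,p\ln^2p/\delta. \tag{7}$$

*Step 4: the balancer.* The balancer stores an interval $\mathcal A_s$ for each past step. At time $t$, it draws $t^4$ fresh uniform points from $\mathcal A_1\times\dots\times\mathcal A_{t-1}$. It announces the average $b_t$ of $B_t$ over these points, so $|b_t|\le\delta$. It then sets $\mathcal A_t=(-2b_t,2]$ if $\epsilon_t=1$, and $\mathcal A_t=[-2,-2b_t]$ otherwise. This takes polynomial time.

For the analysis, generate the signs from hidden i.i.d. uniform variables $g_t$, taking $\epsilon_t=1$ exactly when $g_t>-2b_t$. This sign has conditional mean $b_t$, as required. Let $\mathcal F$ be the history of biases and signs up to time $t$. Its likelihood depends on $\boldsymbol g$ only through $\prod_s\mathbf 1\{g_s\in\mathcal A_s\}$. Given $\mathcal F$, the $g_s$ are thus independent and uniform on the intervals $\mathcal A_s$.

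The midpoint of $\mathcal A_s$ is $\epsilon_s-b_s$, so $\mathbb E[g_s\mid\mathcal F]=\epsilon_s-b_s$. Also, $\bar b_s:=\mathbb E[B_s\mid\mathcal F]$ is the mean of $B_s$ over $\mathcal A_1\times\dots\times\mathcal A_{s-1}$. Consequently,

$$\sum_{s\le t}\epsilon_s\boldsymbol v_s=\mathbb E[\boldsymbol S_t\mid\mathcal F]+\sum_{s\le t}(b_s-\bar b_s)\boldsymbol v_s .$$

The first term satisfies (7) by Jensen's inequality. In the second, $b_s$ is an average of $s^4$ conditionally independent bounded samples with mean $\bar b_s$. Hoeffding's inequality gives $\|b_s-\bar b_s\|_{L^p}\le C_0\sqrt p/s^2$, which is summable. ∎

### C. Proof of Lemma 3

*Proof.* A path contains at most one match per level, and $\sum_k\delta_k\le\beta(1+\sqrt2)/6<0.403\beta$. Hence

$$1-0.403\beta\le\rho\le e^{0.403\beta}\le1+\beta/2,$$

where the last step uses convexity and $e^{0.403}<3/2$. So line 6 uses a valid probability.

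Fix the balancer states before TB $n$. Let $P$ be the law of a complete run of the free tournament, including the final states. Let $P_a$ be the law of the run rigged for a leaf $a$ of depth $D_a$. The two runs differ only in the signs on the path to $a$. In the free run, each of these signs takes its forced value $\epsilon$ with conditional probability $(1+\epsilon b)/2$. Thus, for any event $\mathcal G$,

$$P(\mathcal G,\ a\text{ wins})=2^{-D_a}\,\mathbb E_{P_a}[\rho\,\mathbf 1_{\mathcal G}].$$

A uniform $U$ falls in leaf $a$ with probability $2^{-D_a}$. Let $\tilde P$ be the law of the run rigged for $U$. Summing over the leaves gives $P(\mathcal G)=\mathbb E_{\tilde P}[\rho\mathbf 1_{\mathcal G}]$, and in particular $\mathbb E_{\tilde P}[\rho]=1$.

Given the first run, Alg. 1 discards it with probability $\beta/2-(\rho-1)$, whose mean is $\beta/2$. The second run is independent and has law $\tilde P$. The retained run therefore lies in $\mathcal G$ with probability

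$$\mathbb E_{\tilde P}\big[(\rho-\beta/2)\mathbf 1_{\mathcal G}\big]+\tfrac\beta2\tilde P(\mathcal G)=P(\mathcal G).$$

The variables $U,U',\zeta$ of TB $n$ are independent of everything used earlier. The claim follows by induction on $n$. ∎

### D. Proof of Theorems 1 and 2

*Proof.* By Lemma 3, we may analyze the free tournament. Let $\Omega_k$ collect all the randomness used at level $k$, for all TBs. The $\Omega_k$ are independent.

The vectors given to level $k$ are determined by the input and by $\Omega_{>k}=(\Omega_{k+1},\dots,\Omega_K)$. Indeed, deeper levels never consult shallower ones, even for later TBs. Conditionally on $\Omega_{>k}$, level $k$ thus receives a fixed sequence of vectors of norm at most one, and Lemma 1 or Lemma 2 applies. Note also that

$$\sum_k\frac{2^{1-k}}{\delta_k}\le\frac{12(1+\sqrt2)}{\beta}<\frac{29}{\beta}. \tag{8}$$

*Theorem 2.* A window is the difference of two prefixes. The bound follows from (1), Lemma 2, (8) and the triangle inequality.

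*Theorem 1(ii).* At each match, $\epsilon\boldsymbol v$ is the sum of the increments of the three state vectors. By (1), we can write

$$\boldsymbol w_{\mathcal N}=\sum_{l=1}^{6K}\lambda_l\boldsymbol Z_l .$$

Here each $\boldsymbol Z_l$ is $\pm\delta_k$ times a state vector of some level $k$, taken at one end of the window, and $\lambda_l=2^{1-k}/\delta_k$. By Lemma 1 and symmetry, $\boldsymbol Z_l$ has the law of $\boldsymbol\Lambda$ given $\Omega_{>k}$. By (8), $\sum_l\lambda_l\le\kappa$. Convexity gives

$$\phi(\boldsymbol w_{\mathcal N})\le\sum_l\frac{\lambda_l}{\kappa}\phi(\kappa\boldsymbol Z_l)+\Big(1-\sum_l\frac{\lambda_l}\kappa\Big)\phi(\boldsymbol 0). \tag{9}$$

Take expectations and use $\phi(\boldsymbol 0)\le\mathbb E[\phi(\kappa\boldsymbol\Lambda)]$.

*Theorem 1(i).* Fix a leaf of depth $D$ in the tree of TB $n$. Let $E_k$ be the event that the level-$k$ match on its path is won by the side containing it. The leaf wins on the event $E=E_1\cap\dots\cap E_D$.

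The event $E_k$ is determined by $\Omega_k,\dots,\Omega_K$, and $\mathbb P(E_k\mid\Omega_{>k})=1/2$ by Lemma 1. Integrating out $\Omega_1,\Omega_2,\dots$ in this order gives $\mathbb P(E)=2^{-D}$. Summing over the leaves labeled $j$ proves (i).

*Theorem 1(iii).* Let $\boldsymbol Z_l$ belong to level $k$. Since $\phi\ge0$, we may drop $E_k$ from the intersection when $k\le D$. Integrate in the same order. Each remaining event contributes $1/2$, and level $k$ contributes the constant $\mathbb E[\phi(\kappa\boldsymbol\Lambda)]$. Hence

$$\mathbb E[\phi(\kappa\boldsymbol Z_l)\mathbf 1_E]\le2\cdot2^{-D}\,\mathbb E[\phi(\kappa\boldsymbol\Lambda)].$$

The same bound holds for $\phi(\boldsymbol 0)\mathbb P(E)$. Multiply (9) by $\mathbf 1_E$, take expectations, and sum over the leaves labeled $j$. ∎

### E. Proof of Theorem 3

*Proof.* The vectors (4) have $\ell_1$ norm at most one and do not depend on the rounding. Theorem 1 therefore applies, and $\bar\kappa=3\kappa$ accounts for the factor $1/3$. By (3),

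$$u_{t,i}(\hat{\boldsymbol x}_t)-u^h_{t,i}(\boldsymbol x_t)\le X_{t,i}+X'_{t,i},$$

where

$$X_{t,i}=\sum_j(\hat x_{t,ij}-x_{t,ij})\psi_{t,ij}(\hat{\boldsymbol\ell}_t),\qquad X'_{t,i}=\sum_jx_{t,ij}\sum_k\gamma_{t,ij,k}\big[\ell_{t,k}(\boldsymbol x_t)-\hat\ell_{t,k}-h\big]_+ .$$

Theorem 1(i) gives $\mathbb E[X_{t,i}]=0$. Apply Theorem 1(iii) to the first block of (4), with slot $t$ as the window:

$$\mathbb E[X'_{t,i}]\le\sum_j2\hat x_{t,ij}\,L\,\frac{\bar\kappa}2e^{-h/\bar\kappa}=L\bar\kappa e^{-h/\bar\kappa}.$$

This proves the first claim.

Next take all $T$ slots as the window. Theorem 1(ii) for the second block gives $\mathbb E[\sum_tX_{t,i}]_+\le\bar\kappa/2$. On $[u_{\min},1]$, the function $f_\alpha$ is increasing with slope at most $u_{\min}^{-\alpha}$. As $X'_{t,i}\ge0$,

$$\mathcal R_{T,\alpha}-\hat{\mathcal R}_{T,\alpha}\le\frac{u_{\min}^{-\alpha}}{T}\sum_i\Big(\Big[\sum_tX_{t,i}\Big]_++\sum_tX'_{t,i}\Big).$$

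Taking expectations proves the second claim.

Finally, $\mathcal V_T\le\hat{\mathcal V}_T+\|[\sum_t\boldsymbol W_t(\boldsymbol x_t-\hat{\boldsymbol x}_t)]_+\|_2$. The last term is a convex function of the third block of the error. Its mean is at most $\bar\kappa\,\mathbb E\|[\boldsymbol\Lambda]_+\|_2\le\bar\kappa\sqrt M$, since each coordinate has $\mathbb E[\Lambda]_+^2=1$. ∎

### F. Proof of Theorem 4

*Proof.* In all parts, a uniformly random set of $N\le I/2$ vBSs is active. Active TBs take time one on every PU, and the others take time zero. Each planned load is $C=N/J$.

*(a)* Suppose first that $\beta>1/144$, so that $Q<144$. Take $N=\lfloor J/2\rfloor$. Every active TB contributes at least $1-C\ge1/2$ to the overload, which is therefore at least $N/2\ge J/6$.

Now let $\beta\le1/144$. Take

$$C=\big\lfloor\min\{I/(2J),(144\beta)^{-2}\}\big\rfloor\ge1,\qquad N=JC .$$

Then $\sqrt C\ge Q/204$. Condition on the reservations, and call one candidate of each vBS its primary. Let $N_j$ count the active vBSs with primary $j$. This variable is hypergeometric, with mean $\mu$ and variance $\sigma^2\ge\mu(1-\mu/N)/2$. We claim that

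$$\mathbb E|N_j-C|\ge\sqrt C/36. \tag{10}$$

If $|\mu-C|\ge C/2$, this follows from Jensen's inequality. Otherwise $\mu>C/2$ and $\mu/N<3/4$, so $\sigma^2\ge C/16$. A hypergeometric variable has the law of a sum of independent Bernoulli variables [29]. Its fourth central moment is thus at most $3\sigma^4+\sigma^2$. By Hölder's inequality,

$$\mathbb E|N_j-\mu|\ge\frac{\sigma^2}{\sqrt{3\sigma^2+1}}\ge\frac{\sqrt C}{18}.$$

Since $\mathbb E|N_j-\mu|\le2\,\mathbb E|N_j-C|$, we obtain (10).

Assigning every TB to its primary gives overload $\frac12\sum_j|N_j-C|$. Moving one TB lowers the overload by at most one. The expected number of active TBs that can be moved is at most $\beta N$. The expected overload is therefore at least

$$\frac{J\sqrt C}{72}-\beta JC\ge\frac{J\sqrt C}{144}.$$

*(b)* Draw the active set of part (a) independently in each slot, and let

$$\psi_{t,ij}(\boldsymbol\ell)=1-\frac1I\sum_k[\ell_k-C]_+ .$$

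The resulting utilities are concave and satisfy (3) with $L=J/I$. They are at least $1-N/I\ge1/2$. The plan attains the maximum utility $1$ in every slot.

Since $f_\alpha(u)\le u-1$, we have

$$\mathcal R_{T,\alpha}\ge\frac1T\sum_t\sum_k[\ell_{t,k}(\boldsymbol x_t)-C-h]_+ .$$

The reservations for a slot are independent of its active set. By part (a), the expectation is at least $cJQ-Jh=IL(cQ-h)$.

*(c)* Take $N=6h\le I/6$. Some pair of PUs contains the candidate sets of at least $I/3$ vBSs. All active vBSs lie among these with probability at least $((I/3-N)/I)^N\ge6^{-N}$. One PU of the pair then receives at least $3h$ TBs, while its planned load is $2h$. ∎
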